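\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exactly Optimal Messaging for One Non-Myopic Agent Is EXP-Complete, Even with I.I.D. States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computational cost of optimally incentivizing a non-myopic agent through messages. For myopic agents and strategy-independent beliefs, Sun and Nayyar showed that obedience can be incentivized optimally with one linear program per time and belief. We show that no comparable guarantee exists once the agent gives any fixed positive weight to the future. Our instances repeat one static persuasion problem, which is part of the input, $T$ times. There is one agent, the states are i.i.d., and everything is disclosed with a one-step delay, so only one belief ever arises. With $T$ in unary, comparing the optimal value with a threshold is EXP-complete, and approximating it to polynomially many bits is PSPACE-hard. We also construct instances with polynomially many states and actions whose payoff frontier has $2^{T^{\Omega(T)}}$ vertices. On these instances, maximizing a given weighted sum of the two payoffs exactly, using real arithmetic and linear programs, has worst-case cost at least a fixed power of the number of common information realizations. A cost polynomial in that number suffices.
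\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{nformation} design studies how an informed designer can steer a self-interested agent by deciding what to tell it \cite{kg,bm}. A static problem with one agent and finitely many states and actions is a linear program. In a dynamic problem, much depends on how the agent treats the future. A myopic agent, as in \cite{ely,rsv}, must be persuaded afresh at each step. A non-myopic agent can also be promised better information later in return for obedience now.

Sun and Nayyar \cite{sn} treat both kinds of agents in one model. Their designer must make prescribed agent strategies optimal at every realization of the common information, a requirement called common information based sequential rationality (CISR). Assuming strategy-independent beliefs, they give a backward-inductive procedure with one linear program per realization. For myopic agents it is globally optimal \cite[Theorem 3]{sn}. For obedient strategies, among others, it then needs only one linear program per time and \emph{belief} \cite[Theorem 4]{sn}. For non-myopic agents, they show by a two-stage example that the procedure can be suboptimal. The example leaves open whether some other small family of linear programs recovers the optimum.

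The related literature leaves room for such a method. Known hardness results for one non-myopic agent restrict the designer to Markovian strategies, which gives NP-hardness \cite{gmrs,bcmm}, or keep past states hidden, which gives PSPACE-hardness \cite{gmmr}. If the history is disclosed after each step and the designer may use all of it, an $\epsilon$-optimal strategy can be found in time polynomial in the instance size and $1/\epsilon$, for rewards in $[0,1]$ \cite{gmmr}; see also \cite{bcmm,gm}. In two-player turn-taking stochastic games, where there is no private information, Zhang, Cheng and Conitzer \cite{zcc} even compute an exactly optimal correlated commitment in polynomial time. To our knowledge, no superpolynomial lower bound was known for exact persuasion of one agent with a disclosed history. Hardness results are known for other dynamic programs. Convex stochastic dynamic programs with a scalar state are \#P-hard \cite{halman}, and finite-horizon Markov decision problems are EXP-complete when the horizon is written in binary \cite{balaji}. Our horizons are written in unary.

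We consider the repetition of one static persuasion problem with i.i.d.\ states and one agent. The designer takes no action, rewards do not vary with time, and there is a single belief. With a myopic agent, one linear program solves the problem. For every fixed rational discount factor $\gamma\in(0,1]$ of the agent, we prove the following.
\begin{enumerate}
\item There are instances with $O(T^3)$ states and $O(T^2)$ actions on which maximizing a given weighted sum of the payoffs exactly, by linear programs and real arithmetic, has worst-case cost $T^{\Theta(T)}$ (Theorem~\ref{thm:lp}). The cost is thus governed by the number of common information realizations, whatever the number of beliefs.
\item Comparing the optimal value with a threshold is EXP-complete (Theorem~\ref{thm:exp}). Since $\mathrm{P}\ne\mathrm{EXP}$, no polynomial-time algorithm exists.
\item Approximating the optimal value to polynomially many bits is PSPACE-hard (Theorem~\ref{thm:pspace}).
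\end{enumerate}
As a consequence, the feasibility problem of \cite{sn} is EXP-complete for two agents under one-step delayed sharing. For one agent, it can be decided with two linear programs per time and belief.

Our argument starts from standard tools: continuation value sets \cite{ss,aps}, their linearization \cite{gmmr,zs}, and a dual recursion in the manner of Marcet and Marimon \cite{mm}. The recursion acts on a convex function of one variable. The main step shows that a suitable stage problem makes it evaluate any ``circuit'' of such functions. We then build short circuits that iterate an expanding map exponentially many times. That part borrows the composition of differences of convex functions from Hartman \cite{hartman}, and a telescoping identity for the parabola of the kind used by Yarotsky \cite{yarotsky}.

\emph{Notation:} We write $X_{1:t}$ for $(X_1,\ldots,X_t)$ and $U^{0:K}$ for $(U^0,\ldots,U^K)$. Also, $a^+=\max\{a,0\}$, and $\sum_{\pm}$ is a sum over both signs. EXP is the class of problems decidable in time $2^{\mathrm{poly}}$.

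\emph{Organization:} Section~\ref{sec:model} describes the model, and Section~\ref{sec:reform} gives an exact solution method and the dual recursion. Section~\ref{sec:circuits} introduces convex circuits. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} discusses their scope. Longer proofs are in the appendices.

\section{Model and Problem Formulation}\label{sec:model}
We use the model of \cite{sn} with one-step delayed information sharing. There are $K$ agents and a designer, who has index $0$. All variables take finitely many values. The law of the state $X_{t+1}$ is determined by $t$, $X_t$ and the actions $U_t^{0:K}$. Participant $i$ earns $r^i_t(X_t,U_t^{0:K})$ at each time $t=1,\ldots,T$. The common information is
\[
C_t=(X_{1:t-1},\,U^{0:K}_{1:t-1},\,M^{1:K}_{1:t-1}).
\]
The designer observes $X_t$ and draws its messages and action $(M_t^{1:K},U^0_t)$ from a distribution $g^d_t(\cdot\mid X_t,C_t)$. Agent $i$ sees $M^i_t$ and plays $U^i_t=g^i_t(M^i_t,C_t)$. The designer wants agent $i$ to use a prescribed strategy $h^i$, which we take to have the form $U^i_t=h^i_t(M^i_t)$.

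Let $\mathcal C_t$ be the set of realizations of $C_t$ that are possible under some strategy profile. The belief $\pi_t(\cdot\mid c_t)$ on $X_t$ depends only on the last state and actions recorded in $c_t$.

\begin{definition}[CISR \cite{sn}]
Fix a rational $\gamma\in[0,1]$. A designer strategy $g^d$ is \emph{feasible} if, for each agent $i$, time $t$ and $c_t\in\mathcal C_t$, the choice $g^i=h^i$ maximizes
\[
\mathbb E^{(g^d,g^i,h^{-i})_{t:T}}\Big[\sum_{k=t}^T\gamma^{k-t}r^i_k(X_k,U_k^{0:K})\Bigm| c_t\Big].
\]
\end{definition}
The myopic and non-myopic agents of \cite{sn} have $\gamma=0$ and $\gamma=1$, respectively.

\begin{problem}[Optimization]\label{prob:opt}
Maximize $\mathbb E^{(g^d,h^{1:K})}\big[\sum_{t=1}^T r^0_t(X_t,U_t^{0:K})\big]$ over feasible $g^d$.
\end{problem}
\begin{problem}[Feasibility]\label{prob:feas}
Decide whether a feasible $g^d$ exists.
\end{problem}

Instances are given by explicit tables of rational numbers in binary, with $T$ in unary. Our main lower bounds use only the following instances.

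\begin{definition}
A \emph{stage problem} consists of finite sets $\mathcal X,\mathcal U$, a prior $\pi$ on $\mathcal X$, and rewards $r^0,r^1:\mathcal X\times\mathcal U\to\mathbb Q$. In the \emph{repeated instance} with horizon $T$, there is one agent, the designer has no action, the states are i.i.d.\ with law $\pi$, and the rewards are $r^0,r^1$ at all times. Messages lie in $\mathcal U$, and the prescribed strategy is obedience, $h^1_t(m)=m$.
\end{definition}

Adding a constant to $r^1$ does not affect feasibility. We therefore always \emph{normalize} a stage problem so that
\begin{equation}\label{eq:norm}
\max_{u}\sum_x\pi(x)r^1(x,u)=0.
\end{equation}

\section{Reformulation through Value Sets}\label{sec:reform}
\subsection{An Exact Solution Method}
Consider the continuation strategies that satisfy CISR at $c_t$ and at all its extensions. Let $\mathcal E_t(c_t)\subset\mathbb R^{K+1}$ be the set of reward-to-go vectors they produce, with $\mathcal E_{T+1}=\{0\}$. Coordinate $i$ is discounted by $\gamma_i$, where $\gamma_0=1$ and $\gamma_i=\gamma$ for the agents.

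Write $\omega=(x,m,u^0)$, where $x$ is in the support of $\pi_t(\cdot\mid c_t)$ and $m$ is a message profile. The successors of $c_t$ are the triples $(c_t,\omega,u)$, where $u$ is an action profile of the agents. For $\rho\ge0$, consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
&q(\omega)\ge0,\qquad \textstyle\sum_{m,u^0}q(x,m,u^0)=\rho\,\pi_t(x\mid c_t),\label{eq:sysa}\\
&Y(\omega,u)\in q(\omega)\,\mathcal E_{t+1}(c_t,\omega,u),\label{eq:sysb}\\
&\textstyle\sum_{\omega:\,m^i=\bar m}\big[Q^i(\omega,h_t(m))-Q^i(\omega,(\bar u,h_t^{-i}(m)))\big]\ge0\quad\forall\, i\ge1,\ \bar m,\ \bar u,\label{eq:sysc}\\
&\textstyle E^i=\sum_\omega Q^i(\omega,h_t(m))\quad\forall\, i\ge0,
\end{align}
\end{subequations}
where $Q^i(\omega,u)$ abbreviates $q(\omega)r^i_t(x,u^0,u)+\gamma_iY^i(\omega,u)$.

\begin{lemma}\label{lem:sys}
If some successor of $c_t$ has an empty value set, then $\mathcal E_t(c_t)$ is empty. Otherwise, for $\rho>0$, we have $E\in\rho\,\mathcal E_t(c_t)$ if and only if \eqref{eq:sys} holds for some $q,Y$. For $\rho=0$ the only solution is zero.
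\end{lemma}
\begin{proof}
The first claim is immediate. By the one-shot deviation principle, CISR holds at $c_t$ and its extensions exactly when it holds from every successor onward and no agent gains by changing only its current action after some message. (This is \cite[Theorem 1]{sn}, whose proof applies to every $\gamma\in[0,1]$.) Continuations after distinct successors can be chosen independently.

Given a strategy, set $q=\rho\pi_tg^d_t$, and let $Y(\omega,u)$ be $q(\omega)$ times the successor's value vector. The one-shot conditions become \eqref{eq:sysc}. Conversely, divide by $\rho\pi_t$ and by $q(\omega)$, and use any element of the successor's set where $q(\omega)=0$. If $\rho=0$, then \eqref{eq:sysa} and \eqref{eq:sysb} force $q=0$ and $Y=0$.
\end{proof}

\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:model}, the value sets are polytopes, and the following hold.
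\begin{enumerate}
\item Problems~\ref{prob:opt} and \ref{prob:feas} can be solved with one linear program for each $t$ and $c_t$, of size polynomial in the input length and $\sum_t|\mathcal C_t|$. In particular, they can be solved in exponential time.
\item If $K=1$, Problem~\ref{prob:feas} can be decided with two linear programs for each time and belief, each with polynomially many variables and constraints.
\end{enumerate}
\end{theorem}
\begin{proof}
Proceed backward in time, and report infeasibility if a value set is empty. By Lemma~\ref{lem:sys}, \eqref{eq:sysb} can be replaced by the successor's own system with $\rho=q(\omega)$ and $E=Y(\omega,u)$. Doing so recursively gives a linear system with one block for each extension of $c_t$. Its projection at $\rho=1$ is the bounded set $\mathcal E_t(c_t)$, over which we maximize $E^0$. An optimal strategy is read from the solution at $t=1$ as $q/(\rho\pi_t)$. Wherever $\rho$ first vanishes, we switch to the strategy already computed for that realization.

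By induction, $\mathcal E_t(c_t)$ depends only on $t$ and the belief. If $K=1$, its projection on the agent's coordinate is an interval $[\underline w,\overline w]$. For feasibility, \eqref{eq:sysb} can be replaced by $q\underline w\le Y^1\le q\overline w$ with the successor's endpoints. Minimizing and maximizing $E^1$ gives the new endpoints.
\end{proof}

\subsection{A Dual Recursion for Repeated Instances}
In a repeated instance, the value set depends only on the number $n$ of remaining stages. It is a polygon $\mathcal E^{(n)}$ of pairs $(V,W)$, where $V$ is the designer's value and $W$ is the agent's. For $\lambda\ge0$, define
\[
H_n(\lambda)=\max\{V+\lambda W:(V,W)\in\mathcal E^{(n)}\},\qquad H_0\equiv0.
\]
The optimal value of Problem~\ref{prob:opt} is $H_T(0)$. More generally, $H_T(\lambda)$ is the optimal value for a designer with rewards $r^0+\lambda\gamma^{t-1}r^1$.

\begin{lemma}\label{lem:dual}
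$H_n$ is convex, nondecreasing and $(n\max|r^1|)$-Lipschitz. With $\lambda_m=\lambda+\sum_{u\ne m}\mu_{mu}$,
\begin{equation}\label{eq:dual}
H_{n+1}(\lambda)=\min_{\mu\ge0}\sum_x\pi(x)\max_m\Big\{r^0(x,m)+\lambda_mr^1(x,m)-\sum_{u\ne m}\mu_{mu}r^1(x,u)+H_n(\gamma\lambda_m)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The agent secures $0$ by always playing a maximizer in \eqref{eq:norm}. Always recommending that action is feasible and gives $W=0$. Hence $0\le W\le n\max|r^1|$ on $\mathcal E^{(n)}$, and $W=0$ is attained. This proves the first claim.

In \eqref{eq:sys}, a continuation after disobedience appears only in the subtracted term of \eqref{eq:sysc}, so we may give it $W=0$. Let $Y(x,m)\in q(x,m)\mathcal E^{(n)}$ describe the continuation after obedience. Then $H_{n+1}(\lambda)$ is the maximum of $\sum_{x,m}[q(r^0+\lambda r^1)+Y^0+\lambda\gamma Y^1](x,m)$ over a polytope of pairs $(q,Y)$, subject to
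\[
\sum_x\big[q(x,m)\big(r^1(x,m)-r^1(x,u)\big)+\gamma Y^1(x,m)\big]\ge0\qquad\forall\, u\ne m.
\]
This linear program is feasible and bounded. Attach multipliers $\mu_{mu}$ to the displayed constraints. Maximizing the Lagrangian over $Y$ and then over $q$ gives the sum in \eqref{eq:dual}, and strong duality completes the proof.
\end{proof}

When $\gamma=0$, the last term in \eqref{eq:dual} is a constant. When $\gamma>0$, each message evaluates $H_n$ at a point of its own, and the maximum over messages compares the results. The next section turns this into a means of computation.

\section{Convex Circuits}\label{sec:circuits}
From now on, $\gamma\in(0,1]$ is a fixed rational number.

\begin{definition}
A \emph{convex circuit} is a list of functions $F_1,\ldots,F_T:[0,1]\to\mathbb R$, called \emph{gates}, of the form
\begin{equation}\label{eq:gate}
F_k(a)=\min_{z\in[0,1]^{d}}\varphi_k\big(a,z,F_{i_1}(z_1),\ldots,F_{i_d}(z_d)\big).
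\end{equation}
The number $d\ge0$ and the indices $i_1,\ldots,i_d<k$ depend on $k$. The terms $F_{i_j}(z_j)$ are the \emph{calls} of the gate. The function $\varphi_k$ is the maximum of an explicit list of rational affine functions, called \emph{pieces}, whose coefficients on the calls are nonnegative.
\end{definition}

Every gate is convex, since partial minimization preserves convexity.

\begin{remark}\label{rem:calls}
A gate may call $1$-Lipschitz gates at any affine arguments $\alpha_j(a,z)$ with values in $[0,1]$. To restore the form \eqref{eq:gate}, give call $j$ a fresh variable $z'_j$ and add $L\max_j|z'_j-\alpha_j|$, where $L$ bounds the sum of the absolute coefficients of each piece. Then $z'_j=\alpha_j$ is optimal. The number of pieces is multiplied by twice the number of calls. Any variable left without a call receives one with coefficient zero.
\end{remark}

\subsection{Realizing a Circuit by a Stage Problem}
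We first bring the right-hand side of \eqref{eq:dual} into a programmable form.

\begin{lemma}\label{lem:stage}
Let $T,J\ge1$ be integers, let $\Lambda,R,S>0$ be rational, and put $\theta=1/(4J)$. Let $\ell_0,\ldots,\ell_I$ and $y_1^\pm,\ldots,y_J^\pm$ be rational affine functions on $\mathbb R^d$, where the $y_j^\pm$ have nonnegative linear coefficients. Put $\Psi=\ell_0+\sum_{i=1}^I\ell_i^+$. One can construct in polynomial time a stage problem with $I+2J+6$ states and $d+J+3$ actions that has the following property. If $n<T$ and
\begin{equation}\label{eq:onesided}
H_n(b)\ge H_n(\gamma\Lambda)-R|b-\gamma\Lambda|\qquad\forall\, b\ge0,
\end{equation}
then for every $\lambda\in[0,\Lambda]$,
\begin{equation}\label{eq:stage}
H_{n+1}(\lambda)=H_n(\gamma\Lambda)+\min\Big\{\Psi(\zeta)+\theta\sum_{j,\pm}\big(H_n(\beta_j)-H_n(\gamma\Lambda)\pm S\beta_j-y_j^\pm(\zeta)\big)^+\Big\},
\end{equation}
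where the minimum is over $\zeta\ge0$ with $\|\zeta\|_1\le\Lambda-\lambda$ and over $\beta_1,\ldots,\beta_J\ge\gamma\lambda$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stage}.
\end{proof}

When $\gamma=1$, formula \eqref{eq:stage} reads $H_n$ only to the right of $\lambda$. We therefore store the gates on disjoint intervals, with later gates further to the left. Each gate appears as a small perturbation of a known affine function, and each additional stage makes one more interval correct.

\begin{theorem}\label{thm:real}
Given a convex circuit with $T$ gates, $J\ge1$ calls and $P$ pieces in total, one can construct in polynomial time a stage problem with $O(P+J)$ states and $O(J)$ actions, and rational numbers $v^*$ and $\sigma>0$, such that
\[
H_T(\lambda)=v^*+\lambda+\sigma^TF_T(\lambda)\qquad\forall\,\lambda\in[0,1].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

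\subsection{Iterating a Map}
Let $\mathcal F$ be the class of convex, nondecreasing, $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. Let $f$ be a map from a subset of $[0,1]$ to $[0,1]$. Its iterate $f^k$ is taken on its natural domain.

\begin{definition}
Four gates \emph{encode $f$ at scale} $\delta\in(0,1]$ if they compute $a\mapsto\delta a$, $a\mapsto-\delta a$, and functions $P^0,P^1\in\mathcal F$ such that
\begin{equation}\label{eq:enc}
P^e(a)=\tfrac12a^2+\delta\big(e f(a)-\tfrac12f(a)^2\big)\qquad\text{for }e\in\{0,1\}\text{ and }a\in\operatorname{dom}f.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:iter}
If a circuit encodes $f$ at scale $\delta$, then four more gates, each with $O(k)$ calls and $O(k^2)$ pieces, encode $f^k$ at scale $\delta^k$. The coefficients of the new gates depend only on $k$. The gates for $\pm\delta^ka$ call only those for $\pm\delta a$.
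\end{lemma}
\begin{proof}
For $Q\in\mathcal F$, define
\[
\mathcal TQ(a)=\min_{y\in[0,1]}\big\{\delta Q(y)+\max\{P^0(a),\,P^1(a)-\delta y\}\big\}.
\]
The expression in braces is jointly convex, and it is nondecreasing and $1$-Lipschitz in $a$. Also $\mathcal TQ(0)=0$, so $\mathcal TQ\in\mathcal F$. For $a\in\operatorname{dom}f$, the expression equals $P^0(a)+\delta[Q(y)+(f(a)-y)^+]$. The slopes of $Q$ lie in $[0,1]$, so $y=f(a)$ is a minimizer. Therefore
\begin{equation}\label{eq:tele}
\mathcal TQ(a)-\tfrac12a^2=\delta\big[Q(f(a))-\tfrac12f(a)^2\big].
\end{equation}
Let $Q_k(y)=ey$ and $Q_i=\mathcal TQ_{i+1}$. Applying \eqref{eq:tele} $k$ times shows that $Q_0$ satisfies \eqref{eq:enc} for $f^k$ and $\delta^k$.

To compute $Q_0$ with one gate, put $y_0=a$ and minimize $w_0+(k+1)\nu$ over $y_{1:k}$ and $w_{0:k}$ in $[0,1]$, where
\[
\nu=\max\Big\{0,\ ey_k-w_k,\ \max_{0\le i<k}\big[\delta w_{i+1}+\max\{P^0(y_i),P^1(y_i)-\delta y_{i+1}\}-w_i\big]\Big\}.
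\]
The terms $\delta w_{i+1}$ and $-\delta y_{i+1}$ are calls to the linear gates, and Remark~\ref{rem:calls} applies. Backward induction gives $Q_i(y_i)\le w_i+(k+1-i)\nu$, so the minimum is at least $Q_0(a)$. Equality holds when the $y_i$ are successive minimizers and $w_i=Q_i(y_i)$.

Finally, with $w_0=a$,
\[
\pm\delta^ka=\min_{w_{1:k}\in[0,1]^k}\Big\{\pm w_k+k\max_{0\le i<k}\big(\pm(\delta w_i-w_{i+1})\big)^+\Big\}.
\]
Indeed, $\delta^ka-w_k=\sum_i\delta^{k-1-i}(\delta w_i-w_{i+1})$, and $w_i=\delta^ia$ attains equality.
\end{proof}

The next lemma provides maps to start from.

\begin{lemma}\label{lem:base}
Let $B\ge2$, and let $\mathcal A\subset[0,1-1/B]$ be a finite set that contains $0$ and whose points are at least $2/B$ apart. Define $f(a)=B(a-\alpha)$ for $\alpha\in\mathcal A$ and $a\in[\alpha,\alpha+1/B]$. Then the functions
\begin{equation}\label{eq:base}
P^e(a)=\max_{\alpha\in\mathcal A}\big\{\alpha a-\tfrac12\alpha^2+e(a-\alpha)/B\big\},\qquad e\in\{0,1\},
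\end{equation}
belong to $\mathcal F$ and satisfy \eqref{eq:enc} with $\delta=B^{-2}$.
\end{lemma}
\begin{proof}
The slopes $\alpha+e/B$ lie in $[0,1]$, and $P^e(0)=0$. The term indexed by $\alpha$ equals $\frac12a^2-\frac12(a-e/B-\alpha)^2+e/(2B^2)$. If $a\in[\alpha,\alpha+1/B]$, then $\alpha$ is a point of $\mathcal A$ nearest to $a-e/B$, so its term is the largest. Substituting $a-\alpha=f(a)/B$ gives \eqref{eq:enc}.
\end{proof}

\section{Non-Myopic Agents: Lower Bounds}\label{sec:lower}
\subsection{Failure of the Belief-State Reduction}
We begin with a bound for methods that, like the procedure of \cite{sn}, solve a sequence of linear programs. It holds even if the coefficients may be arbitrarily long.

\begin{definition}
Fix a repeated instance. An \emph{LP procedure} receives a real number $\lambda\in[0,1]$ and outputs $H_T(\lambda)$ after finitely many steps. It may depend arbitrarily on the instance, and it may use real constants and exact operations $+,-,\times,\div$ at no cost. It branches only on the following two operations.
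\begin{enumerate}
\item It may test the sign of a computed number, at cost $1$.
\item It may submit a linear program $\max\{c^\top x:Ax=b,\ x\ge0\}$ with computed coefficients, at a cost equal to the number of variables. It is told that the program is infeasible or unbounded, or it receives an optimal basic solution chosen by any fixed rule.
\end{enumerate}
The \emph{cost} of the procedure is its largest total cost over all $\lambda$.
\end{definition}

\begin{theorem}\label{thm:lp}
For every $T\ge8$ divisible by $4$, there is a repeated instance with $O(T^3)$ states and $O(T^2)$ actions for which the following hold, where $N=T^{T/4-1}$.
\begin{enumerate}
\item $H_T$ has at least $2^N$ distinct affine pieces on $[0,1]$, so $\mathcal E^{(T)}$ has at least $2^N$ vertices.
\item Every LP procedure has cost at least $N/2$, which exceeds $|\mathcal C_T|^{1/30}$ for large $T$. Some LP procedure has cost $|\mathcal C_T|^{O(1)}$.
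\end{enumerate}
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:base} with $B=3$ and $\mathcal A=\{0,2/3\}$, and then apply Lemma~\ref{lem:iter} with $k=T$ a total of $T/4-1$ times. The resulting $T$ gates encode $f^N$ at scale $9^{-N}$. Order them so that the last gate is $P^0$. The domain of $f^N$ consists of $2^N$ disjoint intervals $[\alpha,\alpha+3^{-N}]$, on which $f^N(a)=3^N(a-\alpha)$. By \eqref{eq:enc}, $P^0(a)=\alpha a-\alpha^2/2$ on such an interval, and these slopes are distinct. The circuit has $O(T^2)$ calls and $O(T^3)$ pieces, so Theorem~\ref{thm:real} gives the first claim.

For a run of an LP procedure, record the result of each sign test and, for each linear program, its status and the support of the returned solution. A program with $v$ variables has at most $2^v+2\le4^v$ such outcomes. By induction, a procedure of cost $s$ has at most $4^s$ records.

The columns of $A$ in the support of a basic solution are independent. Given the support, the solution is therefore a rational function of $A$ and $b$. Hence the output is a single rational function of $\lambda$ on all runs with the same record. On each affine piece of $H_T$, some record occurs for infinitely many $\lambda$, so its rational function is that affine function. Thus $4^s\ge2^N$.

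Finally, $|\mathcal C_T|=(|\mathcal X||\mathcal U|^2)^{T-1}\le T^{(7+o(1))T}$. The upper bound follows from Theorem~\ref{thm:upper}.
\end{proof}

With a myopic agent, the procedure of \cite{sn} has cost polynomial in $T$ on the same stage problems.

\subsection{Computational Complexity}
\begin{theorem}\label{thm:exp}
Given a repeated instance with $T$ in unary and a rational number $v^*$, deciding whether the optimal value of Problem~\ref{prob:opt} is at least $v^*$ is EXP-complete under polynomial-time many-one reductions. It remains EXP-hard under the promise that the optimal value differs from $v^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

Adding one initial choice, which the state then records, transfers the result to other questions.

\begin{corollary}
Let $\gamma=1$ in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item With one agent, computing the first-stage rule of an optimal designer strategy is EXP-hard.
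\item With two agents, Problem~\ref{prob:feas} is EXP-complete.
\item With two agents and obedience prescribed, it is EXP-hard to decide whether the optimal value is $0$ or $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take an instance satisfying the promise of Theorem~\ref{thm:exp}. Precede it by a choice between \emph{start}, which leads to the instance, and \emph{stop}, which pays the chooser $v^*$ and makes all later rewards zero.

If the designer chooses, every optimal strategy starts when $H_T(0)>v^*$ and stops when $H_T(0)<v^*$. This proves the first claim.

Now let a second agent choose. It has only one action at later times, and it earns $r^0$ in the repeated instance. It can be incentivized to start if and only if some feasible strategy for that instance has value at least $v^*$. Prescribing \emph{start} proves hardness in the second claim, and Theorem~\ref{thm:upper} gives membership. For the third claim, prescribe obedience and let the designer's only reward be $1$ for \emph{start}. If $H_T(0)<v^*$, recommending \emph{stop} is feasible and is the only option.
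\end{proof}

The gap in the proof of Theorem~\ref{thm:exp} is doubly exponentially small. The problem stays hard at far lower precision.

\begin{theorem}\label{thm:pspace}
Given a repeated instance and an integer $b$, with $T$ and $b$ in unary, computing the optimal value of Problem~\ref{prob:opt} to within $2^{-b}$ is PSPACE-hard under polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pspace}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conc}
\subsection{Relationship to Approximation Schemes}
Our lower bounds concern exact and high-precision solutions. They are compatible with the schemes of \cite{bcmm,gmmr}, whose running times are polynomial in $1/\epsilon$. Rescaling our rewards into $[0,1]$ costs only polynomially many bits of precision. By Theorem~\ref{thm:pspace}, the optimal value therefore cannot be approximated in time polynomial in the input length and $\log(1/\epsilon)$ unless $\mathrm P=\mathrm{PSPACE}$.

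The stage problems we construct grow with $T$. We have not determined the complexity of repeating one fixed stage problem.

\subsection{Conclusion}
We examined how far two guarantees of \cite{sn} for myopic agents extend to non-myopic agents under one-step delayed sharing. Global optimality by linear programming does extend, if the programs may be as large as the tree of common information realizations. The reduction to beliefs survives for feasibility with one agent. For optimization it fails at every rational $\gamma\in(0,1]$, already with one agent and one belief, where the threshold problem is EXP-complete.

\appendices
\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
\emph{Construction:} The actions are $o$, $o'$, $*$, the numbers $1,\ldots,J$, and $u_1,\ldots,u_d$. The multiplier $\mu_{ou_l}$ will serve as $\zeta_l$. In each state, one or two messages are \emph{allowed}, and each is assigned an expression by the following table. Here $\vartheta=1/(2I+12)$, and the constant $\Pi_1$ is fixed below.
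\begin{center}
\begin{tabular}{lcccc}
\toprule
State & Probability & Message $o$ & Message $o'$ & Message $j$\\
\midrule
$x_o$ & $\vartheta$ & $\big(\ell_0(\zeta)-\theta\sum_{j,\pm}y_j^\pm(\zeta)\big)/\vartheta$ & & \\
$x_{o'}$ & $\vartheta$ & & $0$ & \\
$x_i$, $1\le i\le I$ & $\vartheta$ & $\ell_i(\zeta)/\vartheta$ & $0$ & \\
$x_{s,s'}$, $s,s'\in\{\pm1\}$ & $\vartheta$ & $s\Pi_1(\lambda_o-\Lambda)$ & $s'\Pi_1(\lambda_{o'}-\Lambda)$ & \\
$x_j^\pm$, $1\le j\le J$ & $\theta$ & $y_j^\pm(\zeta)$ & & $\pm S\gamma\lambda_j$\\
\bottomrule
\end{tabular}
\end{center}
An entry $\alpha+\alpha'\lambda_m$ for message $m$ in state $x$ means that $r^0(x,m)=\alpha$ and $r^1(x,m)=\alpha'$. An entry $\alpha+\sum_l\alpha_l\zeta_l$ means that $r^0(x,o)=\alpha$ and $r^1(x,u_l)=-\alpha_l$.

Let $\rho_1$ bound all these $|\alpha_l|$, and put $\Pi_1=(R+\rho_1)/\vartheta$. Let $\rho_2$ bound the absolute values of all entries of $r^1$ defined so far, and put $\Pi_2=\rho_2/\vartheta$. Set
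\[
r^1(x_o,u)=-\Pi_2\ \text{ for }u\in\{o',1,\ldots,J\},\qquad r^1(x_{o'},u)=-\Pi_2\ \text{ for }u\notin\{o',*\}.
\]
All other entries of $r^1$ are zero. In particular, $r^1(\cdot,*)=0$. Every other action has mean reward at most $\rho_2-\vartheta\Pi_2=0$, so \eqref{eq:norm} holds. If $m$ is not allowed in $x$, set $r^0(x,m)=-\Pi_3$, with $\Pi_3$ fixed in Step 3.

Let $\mathcal L(\mu)$ be the sum in \eqref{eq:dual} with each maximum restricted to the allowed messages. We first minimize $\mathcal L$.

\emph{Step 1 (removing unwanted multipliers):} Moving an amount $\epsilon$ from $\mu_{mu}$ to $\mu_{m*}$ leaves $\lambda_m$ unchanged and adds $\epsilon r^1(x,u)$ to the term of $m$ in state $x$. This does not increase $\mathcal L$ in the following cases.
\begin{itemize}
\item $m=j$. This message is allowed only in $x_j^\pm$. There $r^1(x_j^\pm,u)\le0$ for all $u\ne j$, because $y_j^\pm$ has nonnegative linear coefficients.
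\item $m=o$ and $u\in\{o',1,\ldots,J\}$, or $m=o'$ and $u\ne*$. The contribution of $x_m$ falls by $\vartheta\Pi_2\epsilon=\rho_2\epsilon$. The other contributions rise by at most $\rho_2\epsilon$ in total.
\end{itemize}
The multipliers of messages that are never allowed can be set to zero. We may thus assume that only $\zeta_l=\mu_{ou_l}$, $\mu_{o*}$, $\mu_{o'*}$ and the $\mu_{j*}$ are nonzero. The free variables are
\[
\zeta\ge0,\qquad\lambda_o\ge\lambda+\|\zeta\|_1,\qquad\lambda_{o'}\ge\lambda,\qquad\lambda_j\ge\lambda.
\]
The term of an allowed message $m$ is now its table entry plus $H_n(\gamma\lambda_m)$.

\emph{Step 2 (fixing $\lambda_o$ and $\lambda_{o'}$):} Let $\Delta=\max\{|\lambda_o-\Lambda|,|\lambda_{o'}-\Lambda|\}$. Since $\|\zeta\|_1\le\Lambda-\lambda+\Delta$, there is a $\zeta'\ge0$ with $\|\zeta'\|_1\le\Lambda-\lambda$ and $\|\zeta-\zeta'\|_1\le\Delta$. Replace $(\zeta,\lambda_o,\lambda_{o'})$ by $(\zeta',\Lambda,\Lambda)$.

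By \eqref{eq:onesided}, the changes in $\zeta$ and in the arguments of $H_n$ raise $\mathcal L$ by at most $(R+\rho_1)\Delta$. Since $\sum_{s,s'}\max\{s\alpha,s'\alpha'\}=2\max\{|\alpha|,|\alpha'|\}$, the vanishing of the entries of the four states $x_{s,s'}$ lowers $\mathcal L$ by $2\vartheta\Pi_1\Delta=2(R+\rho_1)\Delta$. We may therefore assume that $\lambda_o=\lambda_{o'}=\Lambda$.

Now put $\beta_j=\gamma\lambda_j$, and use $\max\{y,w\}=y+(w-y)^+$ in the states $x_j^\pm$. The terms $\theta y_j^\pm$ cancel against those of $x_o$, and $\mathcal L$ becomes the expression minimized in \eqref{eq:stage}.

\emph{Step 3 (messages that are not allowed):} Choose $\Lambda'\ge\Lambda$ with $S\gamma\Lambda'\ge y_j^+(\zeta)$ for all $j$ and all $\|\zeta\|_1\le\Lambda$. For $\lambda_j\ge\Lambda'$, the argument of the term $(j,+)$ in \eqref{eq:stage} is nonnegative, so the sum of the terms $(j,+)$ and $(j,-)$ is nondecreasing in $\lambda_j$. Hence $\mathcal L$ has a minimizer with all $\lambda_m\le\Lambda'$.

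Let $\rho_3=\max|r^1|$. At this minimizer, the part of each term of \eqref{eq:dual} that involves $r^1$ is at most $2\rho_3\Lambda'$ in absolute value. By Lemma~\ref{lem:dual}, the values $H_n(\gamma\lambda_m)$ differ by at most $T\rho_3\Lambda'$. Let $\Pi_3$ be $(T+4)\rho_3\Lambda'$ plus the largest $|r^0(x,m)|$ over allowed pairs. The unrestricted sum in \eqref{eq:dual} then equals $\mathcal L$ at the minimizer. It is at least $\mathcal L$ everywhere, so the two minima agree. \qed

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}
Let $L\ge1$ bound the sum of the absolute coefficients, including the constant, of every piece. Then $\varphi_k$ is $L$-Lipschitz in the maximum norm, $F_k$ is $L$-Lipschitz, and $|F_k|\le L^k$. Add a gate $F_0=\varphi_0=0$, which is never called.

\emph{Intervals:} Put $p_k=3(T-k)$ for $1\le k\le T$, and
\[
(p_0,\Lambda)=\begin{cases}(3T,\ 3T+2)&\text{if }\gamma=1,\\[2pt] \big(\tfrac{3T}{1-\gamma},\ \tfrac{3T}{\gamma(1-\gamma)}\big)&\text{if }\gamma<1.\end{cases}
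\]
In both cases $\Lambda\ge p_0+2$. Let $S=2\Lambda$ and $D=S\Lambda$. For $0\le k\le T$, define
\[
I_k=[p_k,p_k+1],\qquad A_k(a)=1+a+a^2-(a-p_k)^2.
\]
The function $A_k$ is affine, with slope in $[1,S-1]$. On $I_k$,
\begin{equation}\label{eq:gap}
1\le A_k\le D-1,\qquad A_k\ge A_i+3\quad\forall\, i\ne k.
\end{equation}

\emph{The function $\Psi$:} Number all calls $j=1,\ldots,J$, and let $i(j)$ be the gate called by $j$. We use real variables $a,\tau$ and $b_j,v_j$. The pair $(b_j,v_j)$ stands for a point on the graph of the continuation function. It is decoded by
\[
z_j=b_j-p_{i(j)},\qquad w_j=\sigma^{-i(j)}\big(v_j-A_{i(j)}(b_j)\big),
\]
where $\sigma\in(0,1]$ is fixed below. Let $z^{(k)},w^{(k)}$ collect these quantities over the calls made by gate $k$. Define
\begin{align*}
\Phi&=\max_{0\le k\le T}\big\{A_k(a)+\sigma^k\varphi_k(a-p_k,z^{(k)},w^{(k)})\big\},\\
\Psi&=\tau+\sum_{\ell}(\ell-\tau)^++\sum_je_j,\qquad e_j=(-z_j)^++(z_j-1)^+,
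\end{align*}
where $\ell$ ranges over the $P+1$ affine functions whose maximum is $\Phi$. Then $\Psi\ge\Phi+\sum_je_j$, with equality when $\tau=\Phi$.

Let $\xi$ be the vector of the $2J+1$ numbers $\tau+D$ and $v_j\pm Sb_j+D$. For $\eta>0$, make the invertible affine change of variables $\zeta=(\Lambda-a-\eta\sum_l\xi_l,\ \eta\xi)$. The constraints on $\zeta$ in Lemma~\ref{lem:stage} become
\begin{equation}\label{eq:dom}
a\ge\lambda,\qquad\xi\ge0,\qquad a+\eta\textstyle\sum_l\xi_l\le\Lambda.
\end{equation}
For every $\eta$, the point $\zeta=0$ corresponds to $a=\Lambda$, $\tau=v_j=-D$ and $b_j=0$. Let $\Psi_0$ be the value of $\Psi$ there. Note that $\Psi_0\ge A_0(\Lambda)>0$.

\emph{Constants:} Let $\kappa=2\Psi_0+D$ if $\gamma=1$, and $\kappa=A_0(p_0)$ if $\gamma<1$. A gate calls only earlier gates, so the coefficients of each $\ell$ in the variables $(a,b,v)$ are polynomials in $\sigma$. We can thus compute a bound $\bar\kappa\ge\kappa$ that is valid for all $\sigma\in(0,1]$. With $\theta=1/(4J)$, choose in turn
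\[
\sigma=\frac{\theta}{L^2(\bar\kappa+D)},\qquad\eta=\frac1{(2J+1)(\kappa+3D)},\qquad y_j^\pm=v_j\pm Sb_j-\kappa.
\]
As functions of $\zeta$, the $y_j^\pm$ have nonnegative linear coefficients. Choose $R\ge S$ such that $\Psi-\theta\sum_{j,\pm}y_j^\pm$ is $(R/2)$-Lipschitz in $\zeta$ for the norm $\|\cdot\|_1$. All these numbers are computable in polynomial time. Apply Lemma~\ref{lem:stage} to obtain the stage problem.

\emph{Induction:} Put $G_n=H_n-(n-1)\kappa$. We prove the following for $0\le n\le T$.
\begin{enumerate}
\item[(i)] $G_n(\gamma\Lambda)=\kappa$, and $G_n(b)\ge\kappa-R|b-\gamma\Lambda|$ for all $b\ge0$.
\item[(ii)] If $n\ge1$, then $G_n(\lambda)=A_k(\lambda)+\sigma^kF_k(\lambda-p_k)$ for $0\le k\le n$ and $\lambda\in I_k$.
\end{enumerate}
The theorem is (ii) with $n=k=T$ and $v^*=(T-1)\kappa+1$.

Since $G_0\equiv\kappa$, the claims hold for $n=0$. Assume that they hold for some $n<T$. By (i) and Lemma~\ref{lem:stage}, for $\lambda\in[0,\Lambda]$,
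\begin{equation}\label{eq:G}
G_{n+1}(\lambda)=\min\Big\{\Psi+\theta\sum_{j,\pm}\big(G_n(\beta_j)-v_j\pm S(\beta_j-b_j)\big)^+\Big\},
\end{equation}
subject to \eqref{eq:dom} and $\beta_j\ge\gamma\lambda$. We call the summands \emph{penalties}. Fix $k\le n+1$ and $\lambda\in I_k$. Every gate called by gate $k$ is covered by (ii) for $n$.

\emph{Upper bound in (ii):} Take $a=\lambda$. For the calls made by gate $k$, let $z^{(k)}$ be a minimizer in \eqref{eq:gate} at $\lambda-p_k$, and set $\beta_j=b_j$ and $v_j=G_n(b_j)$. Then $\beta_j\ge\lambda$, because $I_{i(j)}$ lies to the right of $I_k$, and $w_j=F_{i(j)}(z_j)$. For all other calls, set $\beta_j=\gamma\Lambda$, $b_j=p_{i(j)}$ and $v_j=\kappa+D$. All penalties and all $e_j$ vanish.

Term $k$ of $\Phi$ equals $A_k(\lambda)+\sigma^kF_k(\lambda-p_k)$, which is within $1$ of $A_k(\lambda)$. Any other term $k'$ is within $\sigma L(\kappa+D)\le1$ of $A_{k'}(\lambda)$. By \eqref{eq:gap}, term $k$ is the largest. Take $\tau=\Phi$. Then $\tau\in[0,D]$, $v_j\in[0,\kappa+D]$ and $Sb_j\in[0,D]$, so $0\le\xi_l\le\kappa+3D$. Since $a\le\Lambda-1$, the point satisfies \eqref{eq:dom}, and its objective value is the one claimed.

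\emph{Lower bound in (ii):} Take any feasible point of \eqref{eq:G}, and a call $j$ made by gate $k$. Write $i=i(j)$. Let $\hat z_j$ be the point of $[0,1]$ nearest to $z_j$, so that $|z_j-\hat z_j|=e_j$. Let $s$ be a one-sided derivative of $F_i$ at $\hat z_j$, taken from within $[0,1]$. By (ii) and the convexity of $G_n$, the line
\[
b\mapsto A_i(b)+\sigma^i\big[F_i(\hat z_j)+s(b-p_i-\hat z_j)\big]
\]
lies below $G_n$ on $[0,\infty)$. Since $|s|\le L$, its slope is in $[0,S]$. Hence
\[
G_n(\beta_j)+S|\beta_j-b_j|\ge A_i(b_j)+\sigma^i\big[F_i(\hat z_j)-Le_j\big].
\]
The two penalties of call $j$ therefore sum to at least $\sigma^i\epsilon_j$, where $\epsilon_j=(F_i(\hat z_j)-Le_j-w_j)^+$.

Term $k$ of $\Phi$ is nondecreasing in $a$, since $A_k$ has slope at least $1$ and $\sigma L\le1$. So we may replace $a$ by $\lambda$ in it. Moreover, $w_j\ge F_{i(j)}(\hat z_j)-Le_j-\epsilon_j$. As $\varphi_k$ is $L$-Lipschitz and nondecreasing in $w$,
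\[
\varphi_k(\lambda-p_k,z^{(k)},w^{(k)})\ge F_k(\lambda-p_k)-L\sum_j(Le_j+\epsilon_j),
\]
where the sum is over the calls made by gate $k$. The objective in \eqref{eq:G} is thus at least
\[
A_k(\lambda)+\sigma^kF_k(\lambda-p_k)+\sum_j\big[(1-\sigma^kL^2)e_j+(\theta\sigma^{i(j)}-\sigma^kL)\epsilon_j\big].
\]
Every summand is nonnegative, because $i(j)<k$ and $\sigma\le\theta/L^2$. This proves (ii) for $n+1$.

\emph{Proof of (i):} If $\gamma<1$, then $\gamma\Lambda=p_0$, and $G_{n+1}=A_0$ on $I_0$ by (ii). Convexity gives $G_{n+1}\ge A_0$ everywhere, and (i) follows from $R\ge S$.

Let $\gamma=1$ and $\lambda\le\Lambda$. Dropping the positive parts of the penalties bounds the objective in \eqref{eq:G} below by
\[
\Big(\Psi-\theta\sum_{j,\pm}y_j^\pm\Big)(\zeta)+2\theta\sum_j\big(G_n(\beta_j)-\kappa\big).
\]
At $\zeta=0$ the first term equals $\Psi_0+(D+\kappa)/2=\kappa$, so it is at least $\kappa-\frac R2(\Lambda-\lambda)$ at every feasible point. Since $\beta_j\ge\lambda$ and $G_n$ is nondecreasing, (i) for $n$ bounds the second term below by $-\frac R2(\Lambda-\lambda)$. Hence $G_{n+1}(\lambda)\ge\kappa-R(\Lambda-\lambda)$.

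At $\lambda=\Lambda$, take $\zeta=0$ and $\beta_j=\Lambda$. The penalties have arguments $\kappa+D\pm S\Lambda\ge0$, so the bound is attained and $G_{n+1}(\Lambda)=\kappa$. For $b>\Lambda$, (i) follows from monotonicity. This completes the induction. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
Membership in EXP follows from Theorem~\ref{thm:upper}. For hardness, fix a language in EXP and a deterministic machine, with one semi-infinite tape, that decides it in exponential time. Assume that it erases the tape and returns to the first cell before halting.

\emph{The computation as a sequence:} Write configurations over an alphabet $\Gamma=\{0,\ldots,\chi-1\}$. A symbol records the content of a cell and, if the head is there, the control state. The symbol $0$ is a blank cell without the head. One step of the machine is a local rule $\psi:\Gamma^3\to\Gamma$ with $\psi(0,0,0)=0$. We let an accepting head turn into $0$, and we let a rejecting head remain forever.

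Given an input, choose $Z=2^m$, with $m$ polynomial in the input length, so that the final configuration is reached within $Z$ steps and at most $Z-4$ cells are ever used. Let $s_1\cdots s_Z$ be the initial configuration preceded by two blanks, so that the first tape cell is $s_3$. Extend this sequence by
\[
s_{Z+1}=0,\qquad s_{i+Z}=\psi(s_{i-1},s_i,s_{i+1})\quad(i\ge2).
\]
Every configuration begins and ends with two blanks. By induction, $s_{tZ+1}\cdots s_{tZ+Z}$ is the configuration at time $t$.

\emph{The sequence as an orbit:} Put $B=4\chi^3$, $\epsilon=B^{-Z}$ and $\langle s,s',s''\rangle=\chi^2s+\chi s'+s''$. For $i\ge0$, define
\[
a_i=\frac4B\langle s_{i+1},s_{i+2},s_{i+3}\rangle+4\sum_{l=2}^{Z-1}s_{i+2+l}B^{-l}\ \in[0,1].
\]
Direct substitution gives $a_{i+1}=B\big(a_i-\alpha(s_{i+1},s_{i+2},s_{i+3})\big)$, where
\[
\alpha(s,s',s'')=\frac4B\langle s,s',s''\rangle-\frac4{B^2}\langle s',s'',0\rangle-4\epsilon\,\psi(s,s',s'').
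\]
The two subtracted terms are nonnegative and total less than $1/B$, and $\alpha(0,0,0)=0$. The values of $\alpha$ therefore lie in $[0,1-1/B]$ and are at least $3/B$ apart. Let $f$ be the map that Lemma~\ref{lem:base} associates with them. Since $a_{i+1}\in[0,1]$, we have $a_i\in\operatorname{dom}f$ and $f(a_i)=a_{i+1}$.

The number $a_0$ has polynomially many bits. With $N=Z^2$, we have $a_N=0$ if the machine accepts, and $a_N\ge4/B$ if it rejects.

\emph{The circuit:} Start with gates for $\pm a/B$. Applying the linear gates of Lemma~\ref{lem:iter} with $k=2$ a total of $m+1$ times gives gates for $\pm\epsilon a$ and $\pm\epsilon^2a$. Each term of \eqref{eq:base} is an affine function of $a$, $\epsilon a$, $\epsilon$ and $\epsilon^2$ with fixed rational coefficients. The last three quantities are available as calls with either sign. Thus $P^0$ and $P^1$ are gates, and with $\pm B^{-2}a$ they encode $f$ at scale $\delta=B^{-2}$.

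Apply Lemma~\ref{lem:iter} with $k=2$ another $2m$ times. This encodes $f^N$ at scale $\delta^N$, by functions $P_N^0,P_N^1$. Let the last gate be the constant
\[
F_T\equiv P^0_N(a_0)-\tfrac12a_0^2+\delta^NB^{-2}=\delta^N\big(B^{-2}-\tfrac12a_N^2\big),
\]
where $\delta^NB^{-2}$ is a call to a linear gate and the equality is \eqref{eq:enc}. This constant is positive if the machine accepts and negative if it rejects. The circuit can be written down in polynomial time. Theorem~\ref{thm:real} yields a repeated instance with $H_T(0)>v^*$ in the first case and $H_T(0)<v^*$ in the second. \qed

\section{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}
We reduce from quantified subset sum, which is PSPACE-complete \cite{travers}. Its input consists of natural numbers $n_0,\ldots,n_r$ in binary and quantifiers $\mathsf Q_i\in\{\exists,\forall\}$. The question is whether
\[
\mathsf Q_re_r\in\{0,1\}\ \cdots\ \mathsf Q_1e_1\in\{0,1\}:\quad\textstyle\sum_{i=1}^re_in_i=n_0.
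\]
Let $Z=2^r(1+\max_in_i)$, $P_0=0$ and $P_0'(a)=|a-n_0/Z|$. For $i\ge1$, put $a_e=(a+e2^in_i/Z)/2\in[0,1]$ and
\[
O_i(a)=\max\{P_{i-1}(a_0)+P'_{i-1}(a_1),\ P_{i-1}(a_1)+P'_{i-1}(a_0)\}.
\]
If $\mathsf Q_i=\exists$, let $P_i=O_i$ and $P'_i(a)=P'_{i-1}(a_0)+P'_{i-1}(a_1)$. If $\mathsf Q_i=\forall$, let $P'_i=O_i$ and $P_i(a)=P_{i-1}(a_0)+P_{i-1}(a_1)$. These functions are $1$-Lipschitz, so they form a convex circuit by Remark~\ref{rem:calls}.

The value $(P_i-P_i')(a)$ is the maximum of $(P_{i-1}-P'_{i-1})(a_e)$ over $e$ in the first case, and the minimum in the second. Starting from $a=0$, the choices $e_r,\ldots,e_1$ lead to the argument $\sum_ie_in_i/Z$. Hence $P_r(0)-P'_r(0)$ is $0$ if the formula is true, and at most $-1/Z$ if it is false.

Apply Theorem~\ref{thm:real} to the circuits ending in $P_r$ and in $P'_r$. Approximating each optimal value to within the corresponding $\sigma^T/(5Z)$ determines $P_r(0)-P_r'(0)$ to within $2/(5Z)$, which decides the formula. This precision has polynomially many bits. \qed

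\end{document}
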